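# A Three-Fifths Exponent for ε-Private Information Retrieval on Graph-based Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph-based Private Information Retrieval (PIR), the $N$ servers are the vertices of a simple graph and the $K$ files are its edges. Seshadri and Krishnan recently studied this problem under $\epsilon$-privacy. We show that every graph admits an $\epsilon$-private scheme with unit subpacketization and download $O(1+\sqrt{Ke^{-\epsilon}}+Ne^{-3\epsilon/5})$. For fixed $\epsilon$ and $N\to\infty$, this is optimal up to an absolute constant on random graphs of edge density $N^{-o(1)}$, even among non-linear schemes with arbitrarily long files. In the same limit, the optimal download on every regular graph of degree $N^{o(1)}$ is smaller, namely $\Theta(Ne^{-\epsilon})$. Finally, we give explicit graphs on which long files achieve $O(Ne^{-\epsilon})$, while linear schemes with a fixed field and a fixed file length need $\Omega(Ne^{-3\epsilon/5})$. The loss from small subpacketization in linear schemes is therefore unbounded as $\epsilon$ grows.

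## I. INTRODUCTION

A PIR protocol lets a client download one file from a group of servers without telling any single server which file it wants [2], [3]. Its cost is the expected download $D$, measured in file lengths, and its rate is $1/D$. The number $L$ of symbols into which each file is divided is its subpacketization.

In the graph-based model of Raviv, Tamo and Yaakobi [4], each file is held by two servers. With perfect privacy, $D\le N$ is achievable on every graph with $L=1$ [4], and every regular graph needs $D\ge N/2$ [5]. Later work has sharpened the constants [6]–[8]. For the complete graph, the optimal download lies between $(e-2-o(1))N$ and $(3/4+o(1))N$ [7]. Thus, on regular graphs, neither the topology nor the subpacketization changes the download by more than a factor of two.

Weak PIR trades some privacy for a smaller download. Under $\epsilon$-privacy [9], [10], changing the desired file may change the probability of any query by a factor of at most $e^\epsilon$. For graph-based storage, average leakage measures were studied in [11], and a relaxation of the set of servers from which the index is hidden was studied in [12].

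The closest work is that of Seshadri and Krishnan [1]. They computed the $\epsilon$-leakage of the unit-subpacketization scheme of [11] and proved a converse that is explicit for complete graphs. For fixed $\epsilon$ and large $N$, their scheme downloads $(1-o(1))N$ on the complete graph, while their converse gives $D\ge(1/2-o(1))Ne^{-3\epsilon}$. They asked for tighter converses and for optimal schemes on special graph classes.

In this work, we show that leakage makes both the topology and the subpacketization matter. The contributions are as follows.

- Section II sets up the model and a padding lemma used by both of our schemes.
- Section III gives a scheme with $L=1$ and $D\le 1+2\sqrt{Ke^{-\epsilon}}+8Ne^{-3\epsilon/5}$ for every graph and every $\epsilon$ (Theorem 1).
- Section IV proves a converse of the same order for all protocols on random graphs of density $p=N^{-o(1)}$, with $\epsilon$ fixed and $N\to\infty$ (Theorem 2). In this limit the optimal download is $\Theta(Ne^{-\epsilon/2})$ on complete graphs, and $\Theta(Ne^{-3\epsilon/5})$ when, in addition, $p\to0$.
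- Section V treats sparse graphs in the same limit. Long files achieve the optimal order $Ne^{-\epsilon}$ on every regular graph of degree $N^{o(1)}$ (Theorem 3). On bilinear forms graphs, linear protocols with a fixed field and fixed $L$ cannot improve on the exponent $3/5$ (Theorem 4). This gives a separation of order $e^{2\epsilon/5}$, the largest possible on regular graphs with $o(N^2)$ edges (Corollary 3).

In summary, the exponent $3/5$ is achievable on every graph with $o(N^2)$ edges, and it is the best exponent with this property. All constants hidden in $O$, $\Omega$ and $\Theta$ in these statements are absolute. We have not optimized them.

*Notation:* We write $\delta=e^{-\epsilon}$ throughout. For a vertex $x$, $\Gamma(x)$ is its neighborhood, $\mathcal E_x$ is its set of edges, and $d_x$ is its degree. The maximum degree is $\Delta$. For a set $S$ of edges, $W_S=(W_e)_{e\in S}$. When $x$ is clear, $B_\pi$ is the law of the random subset of $\mathcal E_x$ that contains each edge independently with probability $\pi$. The total mass of a measure $\mu$ is $|\mu|$.

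## II. SYSTEM MODEL AND PRELIMINARIES

### A. Storage Model

The storage graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, with $N$ vertices, $K$ edges and no isolated vertices. Each edge $e$ carries a file $W_e$, stored at both of its endpoints. The files are independent, and each consists of $L$ independent uniform symbols from a finite alphabet. Entropies are measured in these symbols.

### B. PIR Protocol

The desired index $\theta$ is uniform on $\mathcal E$. The client sends each server $x$ a discrete query $Q_x$. The index and the queries are jointly independent of the files. On query $q$, server $x$ returns a function $A_x^q$ of $W_{\mathcal E_x}$. The protocol is *correct* if, given $\theta$ and the queries, the answers determine $W_\theta$. It is *$\mathbb F$-linear* if the files lie in $\mathbb F^L$ and every $A_x^q$ is $\mathbb F$-linear.

Let $P_x(q\mid\theta)$ be the law of $Q_x$ given $\theta$, and let $P_x(q)$ be its average over $\theta$. Put $h_x(q)=H(A_x^q)/L$. The normalized download and its average per server are
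$$D=\sum_{x}\sum_q P_x(q)h_x(q),\qquad \tau=D/N .$$

### C. ε-Privacy

As in [1], a protocol is *$\epsilon$-private* if $P_x(q\mid\theta)\le e^\epsilon P_x(q\mid\theta')$ for all $x,q,\theta,\theta'$. Averaging over $\theta'$ gives
$$P_x(q\mid\theta)\le \delta^{-1}P_x(q). \tag{1}$$
Our converses use privacy only through (1). We let $D_\epsilon(\mathcal G)$ be the infimum of $D$ over all correct $\epsilon$-private protocols and all $L$. Its reciprocal is the capacity.

Dummy requests were used to obtain $\epsilon$-privacy in [9]. We need the following form of that idea. A server is *idle* if it receives the null query $\bot$.

**Lemma 1.** *Consider a correct protocol. Suppose that for each server $x$ there is a measure $\mu_x$ on the non-null queries such that, for all $\theta$ and all $q\ne\bot$,*
$$P_x(q\mid\theta)\le\mu_x(q),\qquad P_x(\bot\mid\theta)\ge\delta(1+|\mu_x|). \tag{2}$$
*Then the protocol can be made $\epsilon$-private by sending dummy queries to idle servers. This raises the probability of each $q\neq\bot$ by at most $\delta\mu_x(q)$.*

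*Proof:* Given $\theta$, move probability $\max\{0,\delta\mu_x(q)-P_x(q\mid\theta)\}$ from $\bot$ to $q$, and ignore the resulting answer. At most $\delta|\mu_x|$ is moved in total. For every $\theta$, the new probability of $q$ lies in $[\delta\mu_x(q),\mu_x(q)]$, and that of $\bot$ lies in $[\delta,1]$. ∎

## III. A UNIT-SUBPACKETIZATION SCHEME FOR GENERAL GRAPHS

As in [4], undesired files will cancel in the sum of the answers. As in the star scheme of [8], one holder of $W_\theta$ mixes it with the files it shares with some random neighbors. These neighbors must be queried more often than other servers, and this could reveal $\theta$ to the servers adjacent to them. We prevent this by thinning their queries, so that they look like ordinary servers to everyone except that holder.

### A. The Basic Protocol

The files are single bits. The parameters are $0<\sigma\le a\le 1/2$ and a number $a_x\in[\sigma,a]$ for each server $x$. Put $\beta=\sigma/a$.

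**Query Generation:**

*Step 1.* Choose a uniformly random endpoint $u$ of $\theta$, called the *root*. Let $v$ be the other endpoint.

*Step 2.* Give each server $x\ne u$ an independent state.

- If $x\in\Gamma(u)\setminus\{v\}$, it is *linked* with probability $a_u$, *plain* with probability $\sigma-a_u\beta$, and idle otherwise.
- Every other $x\neq u$ is plain with probability $\sigma$ and idle otherwise.

*Step 3.* Each $x\ne u$ marks each of its edges not incident to $u$, independently. The marking probability is $1$ if $x$ is plain, $\beta$ if $x$ is linked, and $0$ if $x$ is idle. The client makes all these choices privately.

*Step 4.* An edge not incident to $u$ is *selected* if both endpoints mark it. An edge $ux$ is selected if $x$ is linked. Each linked or plain server is sent the set of its selected edges. The root is sent the set consisting of its selected edges and $\theta$.

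**Server Responses and Correctness:**

Each non-idle server returns the XOR of the files in its query. A selected edge appears in exactly two queries, and $\theta$ appears in exactly one. Hence the answers sum to $W_\theta$.

### B. Download and Privacy Guarantee

**Theorem 1.** *For every graph and every $\epsilon\ge0$, there is an $\epsilon$-private $\mathbb F_2$-linear protocol with $L=1$ and*
$$D\le 1+2\sqrt{K\delta}+8N\delta^{3/5}.$$

### C. Proof of Theorem 1

We use the following claim.

**Claim 1.** *In the basic protocol, for every $\theta$, each server is idle with probability at least $(1-a)/2$, and the first inequality in (2) holds with*
$$\mu_x=\frac{1}{2a_x}B_{a_x}+\frac{a^2}{\sigma^2}B_{\beta\sigma}+B_\sigma .$$
*The expected download is at most $1+\sigma N+\max_x a_xd_x$.*

Suppose first that $\delta>1/32$. Then $N\le 8N\delta^{3/5}$, and the perfectly private scheme of [4] suffices. It selects each edge with probability $1/2$, asks every server for the XOR of its selected files, and toggles $\theta$ at one endpoint.

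Now let $\delta\le1/32$, and set
$$\sigma=\delta^{3/5},\quad a=\delta^{2/5},\quad b=\sqrt{K\delta},\quad a_x=\min\{a,\max\{\sigma,b/d_x\}\}.$$
Lemma 1 applies, because
$$\delta(1+|\mu_x|)\le 2\delta+\tfrac12\delta^{2/5}+\delta^{3/5}\le\tfrac5{16}<\tfrac38\le\tfrac{1-a}2 .$$
Since $a_xd_x\le\sigma N+b$, the basic protocol downloads at most $1+2\sigma N+b$. Since $1/a_x\le 1/a+d_x/b$, the dummy queries add at most
$$\delta\sum_x|\mu_x|\le \frac{\sigma N}{2}+\frac{\delta K}{b}+\sigma N+\delta N\le b+\frac52\sigma N .$$
Adding the two bounds proves the theorem.

*Proof of Claim 1:* A server other than the root is non-idle with probability at most $\sigma+a_u(1-\beta)\le a$. No server is the root with probability more than $1/2$. This gives the bound on the idle probability. The expected number of non-idle servers is at most $1+\sigma N+a_ud_u$, which gives the download bound.

Fix the root $u$. Every server $y\ne u$ marks any given edge not incident to $u$ with probability exactly $\sigma$, since $a_u\beta+(\sigma-a_u\beta)=\sigma$. The marks of different servers are independent. The query of a non-idle server $x$ therefore has one of three laws.

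- If $x$ is the root, the law is $B_{a_x}$ conditioned on containing $\theta$. It is at most $B_{a_x}/a_x$ pointwise. This case has probability at most $1/2$.
- If $x$ is linked, the law is $B_{\beta\sigma}$ conditioned on containing $ux$. It is at most $B_{\beta\sigma}/(\beta\sigma)$. This case has probability at most $a$, and $a/(\beta\sigma)=a^2/\sigma^2$.
- If $x$ is plain, the law is $B_\sigma$, conditioned on omitting $ux$ if that edge exists. It is at most $B_\sigma/(1-\sigma)$. This case has probability at most $\sigma\le1-\sigma$.

Summing the three contributions gives $\mu_x$. ∎

## IV. CONVERSE BOUNDS UNDER ε-PRIVACY

The results of this section hold for all protocols, linear or not, and for every $L$.

### A. Entropy Inequalities

For disjoint sets $S,O\subseteq\mathcal E_x$, define
$$\lambda_x(q;S,O)=\frac1L\, I\big(A_x^q;W_S\mid W_{\mathcal E_x\setminus(S\cup O)}\big).$$
This measures what the answer reveals about the files in $S$ when those in $O$ are unknown and all others are known. Clearly $0\le\lambda_x(q;S,O)\le h_x(q)$.

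**Lemma 2.** *If $(e_0,\dots,e_n)$ is an exchangeable random tuple of distinct edges at $x$, then for every $q$,*
$$\mathbb E\,\lambda_x\big(q;\{e_0\},\{e_1,\dots,e_n\}\big)\le \frac{h_x(q)}{n+1}.$$

*Proof:* Condition on the set $S=\{e_0,\dots,e_n\}$, so that $e_0$ is uniform in $S$. Since the files are independent,
$$\sum_{e\in S}I(A_x^q;W_e\mid W_{\mathcal E_x\setminus S})\le I(A_x^q;W_S\mid W_{\mathcal E_x\setminus S})\le Lh_x(q).\qquad∎$$

The next lemma is the chain-rule argument of [5], [7] and [1, Theorem 2], restricted to a subgraph as in [7, Corollary 2.3]. Unlike [1], we keep each difference of entropies together as a mutual information, so that privacy need be applied to it only once.

Let $\mathcal F$ be a subgraph of $\mathcal G$ containing $\theta=uv$, with vertices ordered as $x_1=u,x_2=v,x_3,\dots,x_n$. Let $O(x)$ be the set of edges of $\mathcal F$, other than $\theta$, that join $x$ to later vertices. Let $S(x)$ be the set of remaining edges of $\mathcal F$ at $x$. We abbreviate $\lambda_x(Q_x;S(x),O(x))$ to $\lambda_x$.

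**Lemma 3.** *For every realization of the queries that is possible given $\theta$, we have $\sum_{i=1}^n\lambda_{x_i}\ge1$.*

*Proof:* Fix $\theta$ and the queries. Let $A_i$ be the answer of $x_i$, and let $W'$ consist of the files outside $\mathcal F$. Then
$$
\begin{aligned}
L&=I(W_\theta;A_1,\dots,A_n\mid W')\\
&\le\sum_i\big[H(A_i\mid W')-H(A_i\mid W',W_\theta,A_1,\dots,A_{i-1})\big]\\
&\le\sum_i\big[H(A_i\mid W')-H(A_i\mid W',W_{S(x_i)})\big]=L\sum_i\lambda_{x_i}.
\end{aligned}
$$
The first line follows from correctness, since all other answers are functions of $W'$. The second follows from subadditivity and the chain rule. For the third, replace $A_1,\dots,A_{i-1}$ by all the files stored at $x_1,\dots,x_{i-1}$. Files not stored at $x_i$ can be added to or dropped from the conditioning, by independence. ∎

**Corollary 1.** *Every regular graph has $D_\epsilon(\mathcal G)\ge N\delta/2$.*

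*Proof:* Take $\mathcal F$ to be the single edge $\theta$, as in [1, Lemma 3]. Then $h_u(Q_u)+h_v(Q_v)\ge1$. A random endpoint of $\theta$ is a uniform vertex, so (1) gives $2\tau/\delta\ge1$. ∎

### B. Converse for Random Graphs

Let $p=p(N)\in(0,1]$ satisfy $p=N^{-o(1)}$; constant $p$ is allowed. Call a sequence of graphs with $N\to\infty$ *$p$-typical* if, for each fixed $j$, every set of $j$ vertices has $(1+o(1))p^jN$ common neighbors, uniformly over the sets. Such graphs have $K=(1+o(1))pN^2/2$. Complete graphs are $1$-typical.

**Theorem 2.** *Fix $\epsilon\ge0$ and a $p$-typical sequence of graphs. For all sufficiently large $N$,*
$$D_\epsilon(\mathcal G)\ge\max\Big\{\tfrac17N\delta^{3/5},\ \tfrac13\sqrt{K\delta}\Big\}.$$

*Proof:* Put
$$r=\lfloor\delta^{-2/5}\rfloor,\qquad t=\lfloor\delta^{-4/5}\rfloor,\qquad s=\lfloor\sqrt2\,\delta^{-3/5}\rfloor .$$
With these values,
$$\Phi\triangleq\frac{2}{\delta(r+1)}+\frac{2r}{\delta(t+1)}+\frac{2rt}{s+1}+s\le(4+2\sqrt2)\,\delta^{-3/5}. \tag{3}$$
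Let $\mathcal F$ consist of the following four layers, in this order:

1. two adjacent *roots* $u$ and $v$;
2. $r$ *children* attached to each root;
3. $t$ *grandchildren* attached to each child;
4. $s$ *masks*, each adjacent to all $2rt$ grandchildren.

Embed $\mathcal F$ in $\mathcal G$ by a uniformly random injective homomorphism, and identify its vertices with their images. Then run the protocol with $\theta=uv$.

Let $X$ be a set of vertices of $\mathcal F$ spanning $e_X$ edges of $\mathcal F$. We can extend an embedding of $\mathcal F[X]$ one vertex at a time. By typicality, a vertex with $j$ neighbors already placed has $(1+o(1))p^jN$ possible images. Comparing with the case $X=\emptyset$, we find that each embedding of $\mathcal F[X]$ occurs with probability
$$(1+o(1))\,N^{-|X|}p^{-e_X}. \tag{4}$$
We now bound $\mathbb E\lambda_x$ in each layer. All $o(1)$ terms are uniform over protocols.

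*Roots and children.* Let $x$ be a root, and apply (4) to $x$ and its $r+1$ neighbors in $\mathcal F$. Up to a factor $1+o(1)$ in each probability, $x$ is a uniform vertex and its edges in $\mathcal F$ form a uniform tuple of distinct edges at $x$. The same holds for a child, with $t+1$ edges. By (1) and Lemma 2,
$$\mathbb E\lambda_{\rm root}\le\frac{(1+o(1))\tau}{\delta(r+1)},\qquad \mathbb E\lambda_{\rm child}\le\frac{(1+o(1))\tau}{\delta(t+1)}. \tag{5}$$

*Masks.* Let $x$ be a mask, and apply (4) to $\{u,v,x\}$. The law of $(\theta,x)$ is at most $1+o(1)$ times the uniform law on $\mathcal E\times\mathcal V$. Hence
$$\mathbb E\lambda_{\rm mask}\le\mathbb E\,h_x(Q_x)\le(1+o(1))\tau. \tag{6}$$

*Grandchildren.* Here we must avoid the factor $1/\delta$ in (5). The parent of a grandchild is adjacent to an endpoint of $\theta$, while the masks need not be. We show that no query can exploit this difference for more than a vanishing fraction of the indices $\theta$.

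For a server $z$, a query $q$ and $w\in\Gamma(z)$, let $f_{z,q}(w)$ be the average of $\lambda_z(q;\{zw\},O)$ over all $s$-subsets $O$ of $\mathcal E_z\setminus\{zw\}$. Define
$$\bar f_{z,q}=\frac1{d_z}\sum_{w\in\Gamma(z)}f_{z,q}(w),\qquad g_{z,q}(u)=\frac1{d_z}\sum_{w\in\Gamma(z)}\frac{\mathbb 1[uw\in\mathcal E]}{p}f_{z,q}(w).$$
Lemma 2 gives $\bar f_{z,q}\le h_z(q)/(s+1)$.

By symmetry, consider a grandchild $z$ whose parent $w$ is a child of $u$. The vertices $v,u,w,z$ and the masks span a tree in $\mathcal F$ with $s+4$ vertices. For this set, (4) equals $(1+o(1))(2K)^{-1}N^{-1}(pd_z)^{-1}d_z^{-s}$. Therefore
$$\mathbb E\lambda_{\rm grandchild}\le\frac{1+o(1)}{2KN}\sum_{(u,v):\,uv\in\mathcal E}\ \sum_{z}\sum_qP_z(q\mid uv)\,g_{z,q}(u). \tag{7}$$
By typicality, the quantity
$$\frac1N\sum_{u}\Big(\frac{\mathbb 1[uw\in\mathcal E]}p-1\Big)\Big(\frac{\mathbb 1[uw'\in\mathcal E]}p-1\Big)$$
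is $o(1)$ for $w\ne w'$ and $O(1/p)$ for $w=w'$. Since $0\le f_{z,q}\le h_z(q)$, expanding the square gives
$$\frac1N\sum_u\big(g_{z,q}(u)-\bar f_{z,q}\big)^2\le\Big(o(1)+O\Big(\frac1{p^2N}\Big)\Big)h_z(q)^2=o(1)\,h_z(q)^2. \tag{8}$$
In (7), bound $g$ by $\bar f+|g-\bar f|$. The first part does not depend on $(u,v)$, so it contributes at most $(1+o(1))\tau/(s+1)$. In the second part, apply (1), and note that each $u$ has $(1+o(1))2K/N$ neighbors $v$. By (8) and the Cauchy–Schwarz inequality, this part contributes $o(1)\tau/\delta$. As $\delta$ is fixed,
$$\mathbb E\lambda_{\rm grandchild}\le\frac{(1+o(1))\tau}{s+1}. \tag{9}$$

Lemma 3, together with (5), (6) and (9), gives $1\le(1+o(1))\tau\Phi$. The first bound of the theorem follows from (3), because $4+2\sqrt2<7$.

For the second bound, let $\mathcal F$ consist only of the two roots, with $r'=\lfloor\sqrt{p/\delta}\rfloor$ children each. The roots satisfy (5) with $r'$ in place of $r$. For a child $w$, apply (4) to $\{u,v,w\}$. The law of $(\theta,w)$ is at most $(1+o(1))/p$ times the uniform law, so $\mathbb E\lambda_w\le(1+o(1))\tau/p$. Lemma 3 now gives
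$$1\le(1+o(1))\,\tau\Big(\frac2{\delta(r'+1)}+\frac{2r'}p\Big)\le\frac{(4+o(1))\,\tau}{\sqrt{p\delta}}.$$
Thus $D\ge(1-o(1))\sqrt{K\delta/8}$, and $\sqrt8<3$. ∎

**Corollary 2.** *Fix $\epsilon\geq 0$ and let $p=N^{-o(1)}$. With probability tending to one, the random graph $\mathcal G=G(N,p)$ satisfies*
$$\tfrac17M\le D_\epsilon(\mathcal G)\le 11M,\qquad M=\max\big\{\sqrt{Ke^{-\epsilon}},\ Ne^{-3\epsilon/5}\big\}.$$

*Proof:* The upper bound is Theorem 1. The proof of Theorem 2 uses typicality only for $j$ up to a constant depending on $\epsilon$. For these $j$ we have $p^jN=N^{1-o(1)}$, so Chernoff's inequality and a union bound give the required counts with probability tending to one. ∎

**Remark 1.** For small constant $p$, the trade-off has two phases. The optimal download is of order $Ne^{-3\epsilon/5}$ until $e^\epsilon$ reaches order $p^{-5}$, and of order $N\sqrt p\,e^{-\epsilon/2}$ afterwards. In contrast, the scheme of [1] downloads $(1-o(1))N$ on these graphs for every fixed $\epsilon$. Indeed, all independent sets have size $o(N)$, so almost every server has an unbounded number of upstream edges in that scheme, and its query is non-null with probability tending to one.

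## V. SPECIAL GRAPHS

The masks in Theorem 2 exist because any few servers have many common neighbors. We now show that graphs of small degree admit a better exponent, and that long files can be necessary for linear protocols to attain it.

### A. Graphs of Small Degree

**Theorem 3.** *For every graph and every $\epsilon\ge0$, there is an $\epsilon$-private $\mathbb F_2$-linear protocol, with $L$ depending only on $\Delta$ and $\epsilon$, such that*
$$D\le35N\delta+16\Delta^{\epsilon/\ln2}.$$
*In particular, for fixed $\epsilon$, regular graphs of degree $N^{o(1)}$ satisfy $N\delta/2\le D_\epsilon(\mathcal G)\le36N\delta$ for all large $N$.*

The protocol halves the download at each step away from $\theta$. A server could then locate $\theta$ by noticing which of its files are requested most often. To hide this, we split each requested sum into four pieces and shuffle all the pieces. Splitting and shuffling queries goes back to [13]. The use of very long files to make a party's view symmetric is in the spirit of [3] and [14].

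*Proof:* If $\delta>1/20$, the scheme of [4] suffices, so assume $\delta\le1/20$. Let $J=\lceil\log_2(1/\delta)\rceil$. For $\theta=uv$, define the *level* of $x$ as
$$\ell(x)=\min\{J,\operatorname{dist}(x,\{u,v\})\}.$$
The levels of adjacent servers differ by at most one.

*Step 1: Rounds.* Fix a coloring of $\mathcal V$ with $\Delta^2+1$ colors in which vertices at distance one or two have different colors. A *round* $\omega$ assigns an element of $\mathbb Z/2^{J+1}\mathbb Z$ to each color. Write $\omega_x$ for the element assigned to the color of $x$. Let $L$ be the number of rounds, and index the bits of each file by the rounds.

Server $x$ is *active* in round $\omega$ if $2^{\ell(x)}$ divides $\omega_x$. An edge is active if both of its endpoints are. In particular, $\theta$ is always active.

For each round $\omega$ and each active edge $e$, draw an independent uniform vector in $\mathbb F_2^L$. Let $c^x_{e,\omega}$ equal this vector for both endpoints $x$ of $e$, except that the $\omega$-th unit vector is added to $c^u_{\theta,\omega}$. For each active server $x$, put
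$$Y_{x,\omega}=\sum_{e\in\mathcal E_x\text{ active}}\langle c^x_{e,\omega},W_e\rangle .$$
The sum of $Y_{x,\omega}$ over the active servers is the $\omega$-th bit of $W_\theta$.

*Step 2: Splitting and shuffling.* Let $x$ have level $j$ and be active in round $\omega$. For $i=0,1,2,3$, define
$$S_i=\{xy\in\mathcal E_x:\ \omega_y\equiv i\,2^{\ell(y)}\pmod{2^{j+1}}\}.$$
Since $j-1\le\ell(y)\le j+1$, the four residues $i\,2^{\ell(y)}$ are exactly the multiples of $2^{\ell(y)}$ modulo $2^{j+1}$, possibly with repetition. Hence $S_0\cup\dots\cup S_3$ is the set of active edges at $x$.

Split each $c^x_{e,\omega}$ into uniformly random additive shares, one for each $i$ with $e\in S_i$. The $i$-th *request* lists $S_i$ and the corresponding shares. Its answer is the sum of the inner products of these shares with their files. The four answers add up to $Y_{x,\omega}$.

The *batch* of $x$ consists of all its $4\cdot2^{-j}L$ requests, in uniformly random order and without the labels $(\omega,i)$.

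The law of the batch depends only on $x$ and $j$. To see this, fix $i$ and let $\omega$ range over the rounds in which $x$ is active. The server $x$ and its neighbors have distinct colors, so each $S\subseteq\mathcal E_x$ occurs as $S_i$ in exactly a fraction $B_{2^{-j-1}}(S)$ of these rounds. Thus the multiset of sets in the batch depends only on $(x,j)$. Moreover, for fixed $x$ the vectors $c^x_{e,\omega}$ are independent and uniform, and therefore so are all the shares. Call the resulting law $\Lambda_{x,j}$.

*Step 3: Hiding the levels.* With probability $1-20\delta$, the client uses the batches. With probability $20\delta$, it instead uses the basic protocol of Section III with $\sigma=a=a_x=1/2$, applying the same query sets to all $L$ bit positions.

In both cases, every query has two parts. The first part is a sample of $\Lambda_{x,J}$. It is the true batch if batches are in use and $\ell(x)=J$, and a fresh dummy sample otherwise. The second part has one of the following *types*.

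- *Long*, if batches are in use and $\ell(x)<J$. It consists of independent samples of $\Lambda_{x,0},\dots,\Lambda_{x,J-1}$, of which the one with index $\ell(x)$ is the true batch.
- A set $S\subseteq\mathcal E_x$, if the basic protocol is in use and sends $S$ to $x$.
- $\bot$, in all other cases.

Given the type, the law of the whole query does not depend on $\theta$. It therefore suffices to make the type $\epsilon$-private. By Claim 1, the probabilities of the non-null types are bounded by the measure consisting of a unit mass at "long" together with $3B_{1/2}$. This measure has mass $4$, and type $\bot$ has probability at least $20\delta/4=5\delta$. So (2) holds for the types. We apply the padding of Lemma 1 to the second part, using fresh samples for dummy long queries.

*Step 4: Download.* A long query costs at most $\sum_{j\geq 0}4\cdot2^{-j}=8$. There are four contributions.

- The first parts cost at most $4\cdot2^{-J}N\le4\delta N$.
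- The basic protocol costs at most $20\delta N$.
- The padding costs at most $(8+3)\delta N$.
- At most $2\sum_{j<J}(\Delta-1)^j\le2\Delta^{J-1}$ servers have level below $J$. Their long queries cost at most $16\Delta^{J-1}\le16\Delta^{\epsilon/\ln2}$.

This proves the upper bound. The last assertion of the theorem then follows from Corollary 1. ∎

### B. Bilinear Forms Graphs

For a prime power $m$, let $\mathcal H_{k,m}$ be the graph on the $k\times k$ matrices over $\mathbb F_m$ in which two matrices are adjacent when their difference has rank one. It has $N=m^{k^2}$ vertices and is regular of degree less than $m^{2k}$. The field $\mathbb F_m$ only defines the graph, and is unrelated to the alphabet of the files.

**Theorem 4.** *Fix $\epsilon\ge0$, positive integers $k$ and $L$, and a finite field $\mathbb F$. For all sufficiently large $m$, every $\epsilon$-private $\mathbb F$-linear protocol on $\mathcal H_{k,m}$ with subpacketization $L$ has $D\ge\frac17N\delta^{3/5}$.*

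A *step* is a random matrix $\xi=\mathbf a\mathbf b^{\top}$, where $\mathbf a,\mathbf b\in\mathbb F_m^k$ are independent and uniform. It is zero with probability at most $2/m$, and is otherwise a uniform matrix of rank one. We need two facts about steps.

**Lemma 4.** *Let $\xi_1,\xi_2,\dots$ be independent steps.*

*(i) The transition operator of the walk $x\mapsto x+\xi_1$ has norm at most $1/m$ on functions of mean zero.*

*(ii) For $j\ge2$ and any function $f$ with values in $[0,1]$, the variance of $\mathbb E[f(\xi_j)\mid\xi_1+\dots+\xi_j]$ is at most $2/m$.*

*Proof:* (i) The additive characters form an orthogonal eigenbasis. The character indexed by a matrix $X\ne0$ has eigenvalue $\mathbb P(X\mathbf b=0)=m^{-\operatorname{rank}X}\le 1/m$.

(ii) The steps $\xi_1,\dots,\xi_{j-2}$ are independent of the last two, and conditional expectation does not increase variance. So it suffices to treat $j=2$.

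Write $\xi_1+\xi_2=XY^\top$, where $X,Y$ are independent uniform $k\times2$ matrices whose first columns give $\xi_2$. For $T\in GL_2(\mathbb F_m)$, the pair $(XT,YT^{-\top})$ has the same law and the same product as $(X,Y)$. Let $\xi^{(T)}$ be the step given by its first columns. Then $\mathbb E[f(\xi_2)\mid XY^\top]$ is also the conditional expectation of the average of $f(\xi^{(T)})$ over $T$.

The steps $\xi^{(T_1)}$ and $\xi^{(T_2)}$ are independent unless the first columns of $T_1,T_2$ are proportional, or those of $T_1^{-\top},T_2^{-\top}$ are. This happens for at most a fraction $2/(m+1)$ of the pairs. Hence the average has variance at most $2/m$. ∎

*Proof of Theorem 4:* We may assume $\tau\le1$. All $o(1)$ terms refer to $m\to\infty$ and are uniform over such protocols. Let $r,t,s,\Phi$ be as in (3).

Let $C_x(q)$ be the span of the linear forms in $A_x^q$. It has dimension $Lh_x(q)$. For a form $c$, let $c|_e\in\mathbb F^L$ be its vector of coefficients on $W_e$, and use the same notation for spaces of forms. Since entropies of linear functions are ranks,
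$$L\,\lambda_x(q;\{e\},O)=\dim\ \{c\in C_x(q):c|_{e'}=0\text{ for all }e'\in O\}\big|_e . \tag{10}$$

Let $U=\mathbb F^L$. By correctness, for each realization of $\theta$ and the queries we can fix linear maps $M_x:U\to C_x(Q_x)$ with $\sum_xM_x(y)=\langle y,W_\theta\rangle$ for all $y\in U$. Writing $\theta=uv$ and comparing coefficients,
$$M_u(y)|_\theta+M_v(y)|_\theta=y,\qquad M_x(y)|_{xx'}=-M_{x'}(y)|_{xx'}\quad(xx'\ne\theta). \tag{11}$$

Random servers will take the place of the masks. Let $\mathcal K_x=\ker M_x$. Independently of everything else, draw independent uniform vertices $z_1,\dots,z_{s+1}$ and a uniform index $i\in\{0,\dots,s\}$. Put
$$U_n=\mathcal K_{z_1}\cap\dots\cap\mathcal K_{z_n}\quad(U_0=U),\qquad U'=U_i .$$
Since $\mathcal K_x$ has codimension at most $Lh_x(Q_x)$,
$$\mathbb E\dim U'\ge(1-s\tau)L. \tag{12}$$

Let $\rho(x,x')=\dim(M_x(U')|_{xx'})/L$ if $xx'$ is an edge, and $\rho(x,x')=0$ otherwise. By (11), $\rho$ is symmetric except on $\theta$. Let $x_0$ be a uniformly random endpoint of $\theta$, and let $x_j=x_{j-1}+\xi_j$, using fresh independent steps. Define
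$$\eta_j=\mathbb E\,\rho(x_{j-1},x_j).$$
For fixed $j$, the event $x_{j-1}x_j=\theta$ has probability $o(1)$. We prove three claims.

**Claim 2.** $\displaystyle 1-s\tau\le\frac{2\tau}{\delta(r+1)}+\frac{2r\tau}{\delta(t+1)}+2rt\,\eta_2+o(1)$.

**Claim 3.** *For each fixed $j\ge2$, $\ \eta_j\le\eta_{j+1}+o(1)$.*

**Claim 4.** $\eta_{k^2+1}\le\tau/(s+1)+o(1)$.

Together these give $1\le\tau\Phi+o(1)$, and the theorem follows from (3).

*Proof of Claim 2:* Grow the first three layers of the graph $\mathcal F$ of Theorem 2 from $u$ and $v$, using independent steps. With probability $1-o(1)$, all vertices of this tree are distinct. On that event, we shrink $U'$ twice.

First, require $M_w(y)|_{wz}=0$ for every child $w$ and every grandchild $z$ attached to it. This lowers the dimension by at most $L\sum\rho(w,z)$.

Second, require that $M_w(y)$ vanish on the edge from $w$ to its root, for every child $w$. By (10), this lowers the dimension by at most a further $L\sum_w\lambda_w$.

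On the remaining subspace, (11) shows that $M_u(y)$ vanishes on $O(u)$, that $M_v(y)$ vanishes on $O(v)$, and that their coefficients on $\theta$ sum to $y$. By (10), this subspace has dimension at most $L(\lambda_u+\lambda_v)$. Therefore
$$\frac{\dim U'}L\le\lambda_u+\lambda_v+\sum_w\lambda_w+\sum_{(w,z)}\rho(w,z).$$

Now take expectations, with the endpoints of $\theta$ in random order. Each root or child is a uniform vertex. Given that vertex, and given that its tree edges are distinct edges of the graph, those edges are exchangeable. So (1) and Lemma 2 bound its term by $\tau/(\delta(r+1))$ for a root and by $\tau/(\delta(t+1))$ for a child. The last sum has expectation $2rt\,\eta_2$. The claim follows from (12).

*Proof of Claim 3:* For a server $x$ and a subspace $Z\subseteq C_x(q)$, let $f_{x,Z}(\xi)=\dim(Z|_{\{x,x-\xi\}})/L$ for $\xi$ of rank one, and let $f_{x,Z}(0)=0$. Let $\bar f_{x,Z}$ be its mean over a step. Put $\Sigma=\xi_1+\dots+\xi_j$ and $g_{x,Z}(\Sigma)=\mathbb E[f_{x,Z}(\xi_j)\mid\Sigma]$.

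Now take $x=x_j$ and $Z=M_x(U')$. Then $\rho(x_j,x_{j-1})=f_{x,Z}(\xi_j)$ and $\rho(x_j,x_{j+1})=f_{x,Z}(-\xi_{j+1})$. The pair $(x,Z)$ depends on the steps only through $\Sigma$, and $-\xi_{j+1}$ is a fresh step. Hence
$$\eta_j-\eta_{j+1}=\mathbb E\big[g_{x,Z}(\Sigma)-\bar f_{x,Z}\big]+o(1).$$

Fix a threshold $h^*$. When $Q_x=q$, the quantity in brackets is at most
$$\mathbb 1[h_x(q)>h^*]+\mathbb 1[h_x(q)\le h^*]\sum_{Z\subseteq C_x(q)}\big|g_{x,Z}(\Sigma)-\bar f_{x,Z}\big| .$$
If $h_x(q)\le h^*$, the number of subspaces $Z$ is at most a constant $n^*$ depending only on $h^*$, $L$ and $\mathbb F$.

The displayed bound depends only on $(x,q,\Sigma)$. By (1), we may draw $q$ from $P_x$ at the cost of a factor $1/\delta$. Also, $x=x_0+\Sigma$ is uniform and independent of $\Sigma$, because $x_0$ is. Markov's inequality and Lemma 4(ii) now give
$$\eta_j-\eta_{j+1}\le\frac1\delta\Big(\frac{\tau}{h^*}+n^*\sqrt{2/m}\Big)+o(1).$$
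Letting $m\to\infty$ and then $h^*\to\infty$ proves the claim.

*Proof of Claim 4:* Condition on $\theta$, $x_0$, the queries, $i$ and $z_1,\dots,z_i$. By Lemma 4(i), $x_{k^2}$ is within total variation distance $\sqrt N\,m^{-k^2}=o(1)$ of uniform. So, at a cost of $o(1)$, we may replace $(x_{k^2},x_{k^2+1})$ by $(x,x')$, where $x$ is uniform and $x'=x+\xi$.

If $xx'$ is an edge other than $\theta$, then by (11) the map $y\mapsto M_x(y)|_{xx'}$ vanishes on both $\mathcal K_x$ and $\mathcal K_{x'}$. Hence
$$
\begin{aligned}
L\rho(x,x')&\le\dim U'-\dim\big((U'\cap\mathcal K_x)+(U'\cap\mathcal K_{x'})\big)\\
&=\dim M_x(U')-\dim M_x(U'\cap\mathcal K_{x'}).
\end{aligned}
\tag{13}
$$
The right side lies in $[0,L]$, so (13) also holds when $x=x'$. It depends on $(x,x')$ only through $(\mathcal K_x,\mathcal K_{x'})$.

Partition the vertices according to $\mathcal K_x$. The number of classes is bounded, since $U$ is a fixed finite space. By Lemma 4(i), the probability that $(x,x')$ lies in a given pair of classes is within $1/m$ of its value for two independent uniform vertices. At a further cost of $o(1)$, we may therefore replace $x'$ by $z_{i+1}$ on the right side of (13).

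The average over $i$ now telescopes, as in the correlation-rounding argument of [15]:
$$\eta_{k^2+1}\le\frac1{L(s+1)}\sum_{n=0}^s\mathbb E\big[\dim M_x(U_n)-\dim M_x(U_{n+1})\big]+o(1)\le\frac{\tau}{s+1}+o(1),$$
where the last inequality follows from $\dim M_x(U)\le Lh_x(Q_x)$. This proves Claim 4, and with it Theorem 4. ∎

**Corollary 3.** *Fix $\epsilon\geq0$, an integer $k>3\epsilon$, a finite field $\mathbb F$ and a subpacketization $L$. For all large $m$, every $\epsilon$-private $\mathbb F$-linear protocol on $\mathcal H_{k,m}$ with subpacketization $L$ has*
$$D\ge\frac{e^{2\epsilon/5}}{252}\,D_\epsilon(\mathcal H_{k,m}).$$
*Conversely, on any sequence of regular graphs with $K=o(N^2)$, an $\epsilon$-private $\mathbb F_2$-linear protocol with $L=1$ achieves $D\le(16+o(1))e^{2\epsilon/5}D_\epsilon(\mathcal G)$.*

*Proof:* Since $k>2\epsilon/\ln2$, we have $\Delta^{\epsilon/\ln2}\le m^{2k\epsilon/\ln2}=o(N)$. Theorem 3 therefore gives $D_\epsilon(\mathcal H_{k,m})\le36N\delta$ for large $m$, and the first assertion follows from Theorem 4. The second follows from Theorem 1 and Corollary 1. ∎

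## VI. CONCLUSION

For fixed $\epsilon$ and many servers, we have determined the $\epsilon$-private capacity up to absolute constants on random graphs of density $N^{-o(1)}$ and on all regular graphs of degree $N^{o(1)}$. Unit subpacketization is order-optimal on the first class. On bilinear forms graphs of large enough dimension, linear protocols with a fixed field and a fixed file length lose a factor of order $e^{2\epsilon/5}$.

Several questions remain open. We do not know the sharp constants, or the optimal exponent for random graphs of polynomially small density, such as $p=N^{-1/4}$. We also do not know whether Theorem 4 extends to non-linear protocols, or how far the subpacketization in Theorem 3 can be reduced.
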